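\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Pos}{Pos}

\title{\bf Semi-algebraic Programs beyond SOS-convexity:\\ Exact SDP Relaxations without Constraint Qualifications, and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

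\begin{document}
\maketitle

\begin{abstract}
Chieu, Feng, Gao, Li and Wu proved that a program whose data are suprema of compact families of SOS-convex polynomials has an exact semidefinite programming (SDP) relaxation under strict feasibility conditions. We replace SOS-convexity by a weaker property, called SOS-support. For a polynomial, it asks that the difference from each individual tangent be a sum of squares. We prove that this gives a strictly larger class in every dimension and degree in which convexity and SOS-convexity differ. For SOS-supported programs, one explicit SDP of polynomial size yields the optimal value and all optimal solutions, with no compactness or strict feasibility assumption. We then prove converses. In every degree, substituting another SDP representable cone of nonnegative polynomials for the sums of squares cannot give exactness on a larger translation-invariant class. In degree four, the SOS-supported polynomials form the largest closed, convex, translation-invariant cone of convex polynomials for which the resulting constraints always have SDP representations of any size. In particular, there is a compact set defined by a matrix-convex quartic inequality that has no SDP representation. We apply the results to robust programs that depend nonlinearly on the uncertain parameters.
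\end{abstract}

{\bf Keywords:} Nonsmooth convex optimization, SOS-convex polynomial, Jensen's inequality, spectrahedral shadow, robust optimization.

\section{Introduction}

Moment and sums-of-squares (SOS) methods approximate a polynomial optimization problem by a sequence of semidefinite programs. For the SOS-convex polynomials of Helton and Nie \cite{HN}, the first program of the sequence is already exact. Lasserre \cite{Las} traced this to a Jensen inequality that is valid for all normalized linear functionals that are nonnegative on squares. Exactness was later extended to polynomial matrix inequalities \cite{Nie} and to robust programs \cite{JLV}.

Chieu, Feng, Gao, Li and Wu \cite{CFGLW} treated nonsmooth functions of the form
\[
f(x)=\sup_{y\in\Omega}\Big\{h_0(x)+\sum_{j=1}^m y_jh_j(x)\Big\},
\]
where $\Omega$ is a compact SDP representable set and each polynomial in braces is SOS-convex. Their Theorem 4.1 gives an exact SDP relaxation for programs with such data under Slater's condition. Their Theorem 4.2 recovers a minimizer from an optimal solution of the dual SDP if, in addition, the matrix inequalities describing the index sets are strictly feasible.

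These hypotheses have since been varied in several ways. Chuong and Jeyakumar \cite{CJ} avoid Slater's condition for a class of robust programs whose uncertainty sets are intersections of ellipsoids. Yang, Jiao and Lee \cite{YJL} obtain second-order cone relaxations for a subclass of the functions above, under a closed cone condition. Guo and Wang \cite{GW} allow polynomial dependence on the index at the cost of a hierarchy of SDPs. Closest in spirit to the present paper, Guo, Guo and Li \cite{GGL} derive nonnegativity certificates for abstract Jensen classes, which include the SOS-convex polynomials and whose Jensen maps may be nonlinear. Our concern is where such extensions must end:
\begin{center}
{\it How far can the hypotheses of \cite{CFGLW} be weakened\\ before an exact semidefinite formulation ceases to exist?}
\end{center}
Our contributions are the following.
\begin{itemize}
\item[(1)] Section 3 introduces SOS-supported functions. The SOS-supported polynomials are exactly those satisfying Lasserre's inequality. We prove that they properly contain the SOS-convex polynomials in every dimension and degree in which some convex polynomial is not SOS-convex (Theorem \ref{th:strict}), and we give explicit quartic examples.
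\item[(2)] Section 4 proves exactness and solution recovery for SOS-supported programs, without Slater's condition and without compactness or strict feasibility of the index sets (Theorem \ref{th:main}). For compact index sets, we also show that SOS-support is precisely the hypothesis required by the original relaxation of \cite{CFGLW} (Theorem \ref{th:sos}).
\item[(3)] Section 5 shows that other SDPs cannot do better on translation-invariant classes (Theorems \ref{th:cone}--\ref{th:quartic}). In particular, ``SOS-convex'' cannot be replaced by ``convex'' in \cite{CFGLW} or \cite{Nie}, whatever SDP is used (Corollary \ref{cor:compact}).
\item[(4)] Section 6 gives a single exact SDP for a class of robust programs with polynomial dependence on the uncertainty.
\end{itemize}

Several of our tools are borrowed. Testing a relaxation by SOS certificates for supporting affine functions is the approach of \cite{Las2,HN}. The passage from a Jensen inequality to exactness is due to Lasserre, and the removal of strict feasibility uses Ramana's dual \cite{Ram,RTW}; Theorem \ref{th:main} combines these two ideas. Section 5 builds on Scheiderer's obstruction to SDP representability \cite{Sch}; see also \cite{Faw,BKT}. The main new arguments are the interior point argument of Theorem \ref{th:strict}, a version of the obstruction for translations tending to infinity, and the embedding of an arbitrary convex quartic in a translation-invariant SDP representable family of convex polynomials.

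\section{Preliminaries}

Throughout, $d\ge2$ is even, $\R_d[x]$ is the space of polynomials on $\R^n$ of degree at most $d$, and $\Sigma_d\subset\R_d[x]$ is the closed convex cone of sums of squares. We write $S^t$ for the symmetric $t\times t$ matrices. Vectors carry the Euclidean norm and matrices the Frobenius norm.

Let $\cL_{n,d}$ be the set of linear functionals $L$ on $\R_d[x]$ with $L(1)=1$ and $L\ge0$ on $\Sigma_d$. The latter condition is the linear matrix inequality $(L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le d/2}\succeq0$. Put $x_L=(L(x_1),\dots,L(x_n))$. The evaluation $\delta_a$ at a point $a$ belongs to $\cL_{n,d}$, and
\begin{equation}\label{eq:bipolar}
q\in\Sigma_d\quad\Longleftrightarrow\quad L(q)\ge0\ \text{ for all }L\in\cL_{n,d}.
\end{equation}
This follows from the bipolar theorem: if $L\ge0$ on $\Sigma_d$ and $\varepsilon>0$, then $L+\varepsilon\delta_0$ is a positive multiple of an element of $\cL_{n,d}$.

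A set is \emph{SDP representable}, or a spectrahedral shadow, if it is an affine image of a set $\{w\in\R^N:A(w)\succeq0\}$, where $A:\R^N\to S^t$ is affine. Affine images, affine preimages and finite intersections preserve this property.

For a polynomial $p$, define the \emph{tangent remainder}
\[
D_p(a;v)=p(a+v)-p(a)-\nabla p(a)^Tv .
\]

\begin{definition}{\bf (SOS-convex polynomials \cite{HN,AP})}
A polynomial $p$ is \emph{SOS-convex} if $D_p$ is a sum of squares of polynomials in $(a,v)$. Equivalently \cite{AP}, $\nabla^2p=\sum_jg_jg_j^T$ for finitely many polynomial vectors $g_j$.
\end{definition}

We use the following known results.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[{\rm(a)}] {\rm(Hilbert)} Nonnegative binary forms and nonnegative ternary quartic forms are sums of squares.
\item[{\rm(b)}] {\rm(Ahmadi and Parrilo \cite{AP})} All convex polynomials in $\R_d[x]$ are SOS-convex if and only if $n=1$, $d=2$ or $(n,d)=(2,4)$.
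\item[{\rm(c)}] {\rm(Saunderson \cite[Theorem 1.2]{Sau})} There is an explicit positive definite convex quartic form on $\R^{272}$ that is not a sum of squares.
\end{itemize}
\end{lemma}

The existence of convex forms that are not sums of squares was first proved by Blekherman \cite{Ble}. We also use three standard facts of semi-algebraic geometry \cite{BCR}. A semi-algebraic family of nonempty sets has a semi-algebraic selection. The graph of a semi-algebraic function lies in the zero set of a nonzero polynomial. A semi-algebraic function on an open set is analytic outside the zero set of a nonzero polynomial.

\section{SOS-supported semi-algebraic functions}

By a \emph{representation} of $f:\R^n\to\R\cup\{+\infty\}$ we mean a formula
\begin{equation}\label{eq:rep}
f(x)=\sup_{y\in\Omega}h_y(x),\qquad
\Omega=\{y\in\R^m:\exists z\text{ such that }A(y,z)\succeq0\}\ne\emptyset,
\end{equation}
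where $y\mapsto h_y\in\R_d[x]$ and $(y,z)\mapsto A(y,z)\in S^t$ are affine. The set $\Omega$ need not be closed or bounded, and the polynomials $h_y$ need not be convex.

\begin{definition}{\bf (SOS-support)}
An affine function $\ell$ is a \emph{certified minorant} of \eqref{eq:rep} if $h_y-\ell\in\Sigma_d$ for some $y\in\Omega$. The representation is \emph{SOS-supported} if $f$ is the pointwise supremum of its certified minorants. A polynomial $p\in\R_d[x]$ is SOS-supported if its trivial representation $h_y\equiv p$ is. We denote the set of these polynomials by $\cT_{n,d}$.
\end{definition}

If $h_y-\ell\in\Sigma_d$ and $L\in\cL_{n,d}$, then $L(h_y)\ge L(\ell)=\ell(x_L)$. Every SOS-supported representation therefore satisfies
\begin{equation}\label{eq:jensen}
f(x_L)\le\sup_{y\in\Omega}L(h_y)\qquad\text{for all }L\in\cL_{n,d}.
\end{equation}

\begin{proposition}{\bf (SOS-supported polynomials)}\label{prop:char}
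For $p\in\R_d[x]$, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $p\in\cT_{n,d}$;
\item[{\rm(b)}] $L(p)\ge p(x_L)$ for all $L\in\cL_{n,d}$;
\item[{\rm(c)}] for each fixed $a\in\R^n$, the polynomial $D_p(a;\cdot)$ is a sum of squares.
\end{itemize}
\end{proposition}
\begin{proof}
Inequality \eqref{eq:jensen} shows that (a) implies (b). Assume (b). Taking convex combinations of two evaluations shows that $p$ is convex. If $\ell_a$ is the tangent of $p$ at $a$, then $L(p-\ell_a)\ge p(x_L)-\ell_a(x_L)\ge0$ for all $L\in\cL_{n,d}$, and \eqref{eq:bipolar} gives (c). Finally, (c) says that all tangents are certified minorants, which gives (a).
\end{proof}

By (c), $\cT_{n,d}$ is a closed convex cone that is invariant under the translations $p\mapsto p(\cdot+c)$. It contains the SOS-convex polynomials and consists of convex polynomials.

\begin{example}{\bf (SOS-supported representations)}\label{ex:rep}
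\begin{itemize}
\item[(1)] A representation is SOS-supported if every $h_y$, $y\in\Omega$, lies in $\cT_{n,d}$. This covers the SOS-convex semi-algebraic functions of \cite{CFGLW}, with their given representations.
\item[(2)] Every proper closed convex function with an SDP representable epigraph has an SOS-supported representation: let $h_y$ run through its affine minorants, which form an SDP representable set by Remark \ref{rem:pos} below. An instance is $|x|^3$ on $\R$ (see \cite{BN}). This function is outside the class of \cite{CFGLW}, since convex polynomials below it have degree at most two, and the supremum of a compact family of these grows at most quadratically.
\end{itemize}
\end{example}

Condition (c) differs from SOS-convexity only in that the squares need not depend polynomially on $a$. The next construction, modelled on the reduction in \cite{AOPT}, shows that this matters.

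\begin{proposition}{\bf (Explicit quartics)}\label{prop:biq}
Let $B:S^n\to S^n$ be linear with operator norm $\|B\|$, let $\kappa\ge\|B\|/2$, and put
\[
b(x,w)=\langle xx^T,B(ww^T)\rangle,\qquad p(x,w)=b(x,w)+\kappa(\|x\|^4+\|w\|^4).
\]
Then $p\in\cT_{2n,4}$ if and only if $b$ is nonnegative. If $p$ is SOS-convex, then $b$ is a sum of squares.
\end{proposition}
\begin{proof}
Put $X=av^T+va^T+vv^T$ and $Y=c\eta^T+\eta c^T+\eta\eta^T$. Expanding $p(a+v,c+\eta)$ by means of $(a+v)(a+v)^T=aa^T+X$ and $(c+\eta)(c+\eta)^T=cc^T+Y$ gives
\begin{align*}
D_p\big((a,c);(v,\eta)\big)={}&b(v,c)+b(a,\eta)+2\kappa(a^Tv)^2+2\kappa(c^T\eta)^2\\
&+\kappa\|X\|^2+\kappa\|Y\|^2+\langle X,B(Y)\rangle .
\end{align*}
The second line is a positive semidefinite quadratic form in the entries of $X$ and $Y$, hence a sum of squares. If $b\ge0$ and $(a,c)$ is fixed, then $b(v,c)$ and $b(a,\eta)$ are positive semidefinite quadratic forms in $v$ and $\eta$. Thus $p\in\cT_{2n,4}$.

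For $c=v=0$, the remainder is $b(a,\eta)+\kappa\|\eta\|^4$. If this polynomial is nonnegative, or a sum of squares in $(a,\eta)$, then so is its part $b(a,\eta)$ of degree two in $\eta$. This proves the other assertions.
\end{proof}

For example, Choi's form \cite{Choi}
\[
b(x,w)=\sum_{i=1}^3(x_i^2w_i^2+2x_i^2w_{i+1}^2)-2\sum_{i<j}x_ix_jw_iw_j\qquad(w_4:=w_1)
\]
is nonnegative and is not a sum of squares. Here $\|B\|=3$. Hence $b(x,w)+\frac32(\|x\|^4+\|w\|^4)$ is SOS-supported and is not SOS-convex. We next determine all dimensions and degrees in which such polynomials exist.

\begin{theorem}{\bf (Strict enlargement in all possible cases)}\label{th:strict}
The cone $\cT_{n,d}$ equals the cone of SOS-convex polynomials in $\R_d[x]$ if and only if $n=1$, $d=2$ or $(n,d)=(2,4)$.
\end{theorem}
\begin{proof}
Equality in the listed cases follows from Lemma \ref{lem:known}(b). Adding unused variables changes neither property. It therefore suffices to prove strict inclusion when $(n,d)=(3,4)$ and when $n=2$, $d\ge6$. Write $d=2k$. For $p\in\R_d[x]$, let $\hat p(x_0,x)=x_0^dp(x/x_0)$ be its homogenization, and let $H_p=\nabla_x^2\hat p$.

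\smallskip
\noindent\emph{Claim. If $p$ is SOS-convex and $H_p(x_0,x)\succ0$ for all $(x_0,x)\ne0$, then $p$ is an interior point of $\cT_{n,d}$.}
\smallskip

Let $V$ be the span of the monomials in $v$ of degrees $2,\dots,d$, and let $K=\Sigma_d\cap V$. For a unit vector $(a_0,a)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
q_{p,a_0,a}(v):=D_{\hat p(a_0,\cdot)}(a;v)=\int_0^1(1-\theta)\,v^TH_p(a_0,a+\theta v)v\,d\theta .
\end{equation}
We show that $q=q_{p,a_0,a}$ is an interior point of $K$ in $V$. Otherwise there is a nonzero linear functional $L$ on $V$ with $L\ge0$ on $K$ and $L(q)\le0$.

Homogenizing $\nabla^2p=\sum_j g_jg_j^T$, where $\deg g_j\le k-1$, shows that $v^TH_p(a_0,a+\theta v)v\in K$ for every $\theta$. Its value under $L$ is nonnegative and continuous in $\theta$. By \eqref{eq:taylor}, this value vanishes on $[0,1]$, and $L(q)=0$. At $\theta=0$, positive definiteness of $H_p(a_0,a)$ gives $L(v_i^2)=0$ for all $i$.

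The bilinear form $(g,g')\mapsto L(gg')$ is positive semidefinite on the polynomials of degree at most $k$ without constant term. Suppose that $1\le j\le k-2$ and $L(v^{2\beta})=0$ for all $|\beta|=j$. If $|\alpha|=j+1$, write $v^{2\alpha}=v^\beta v^\gamma$ with $|\beta|=j$ and $|\gamma|=j+2$. The Cauchy--Schwarz inequality gives $L(v^{2\alpha})=0$. By induction, $L(v^{2\beta})=0$ for $1\le|\beta|\le k-1$. Every monomial of degree between $2$ and $d-1$ is a product $v^\beta v^\gamma$ with $1\le|\beta|\le k-1$ and $1\le|\gamma|\le k$. Hence $L$ vanishes on all these monomials.

The part of $q$ of degree $d$ is $\hat p(0,v)$, so $L(\hat p(0,\cdot))=0$. This form is positive definite, because $d(d-1)\hat p(0,v)=v^TH_p(0,v)v$. For any form $g$ of degree $d$ and small $\varepsilon>0$, Lemma \ref{lem:known}(a) gives $\hat p(0,\cdot)\pm\varepsilon g\in K$, so $L(g)=0$. Thus $L=0$, a contradiction.

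The polynomial $q_{p,a_0,a}$ depends continuously on $(p,a_0,a)$, and the unit sphere is compact. Therefore $q_{p',a_0,a}\in K$ for all $p'$ near $p$ and all unit vectors $(a_0,a)$. For $a_0>0$ we have $q_{p',a_0,a}(v)=a_0^dD_{p'}(a/a_0;v/a_0)$. Proposition \ref{prop:char} gives $p'\in\cT_{n,d}$, which proves the claim.

Now let $p_1\in\R_d[x]$ be convex and not SOS-convex, and let $p_0=(1+\|x\|^2)^k$. With $\nu=x_0^2+\|x\|^2$,
\[
H_{p_0}=2k\nu^{k-1}I+4k(k-1)\nu^{k-2}xx^T .
\]
So $p_0$ is SOS-convex and $H_{p_0}\succ0$ away from the origin. Also $H_{p_1}\succeq0$, by convexity and continuity. Put $p_\lambda=(1-\lambda)p_0+\lambda p_1$. The SOS-convex cone is closed, so there is a largest $\lambda^*\in[0,1]$ for which $p_{\lambda^*}$ is SOS-convex, and $\lambda^*<1$. The claim applies to $p_{\lambda^*}$. For $\lambda$ slightly larger than $\lambda^*$, the polynomial $p_\lambda$ lies in $\cT_{n,d}$ and is not SOS-convex.
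\end{proof}

\section{Exact SDP relaxation for SOS-supported programs}

We study the program
\[
(P)\qquad\inf\{f_0(x):f_i(x)\le0,\ i=1,\dots,s\},
\]
where $f_i=\sup_{y\in\Omega_i}h^i_y$ has a representation \eqref{eq:rep} with a matrix $A^i$ of order $t_i$. Feasible points are required to satisfy $f_0(x)<+\infty$, and $\inf\emptyset=+\infty$.

We first need an exact description of the affine inequalities that hold on an index set. For an affine map $A:\R^N\to S^t$, let $\cR(A)$ be the set of affine functions $\varphi$ on $\R^N$ for which the system
\begin{equation}\label{eq:ramana}
\begin{aligned}
&\begin{pmatrix}U_k&W_k\\W_k^T&R_k\end{pmatrix}\succeq0,
&&\Tr\big((U_k+W_{k-1})A(w)\big)\equiv0\qquad(k=1,\dots,t),\\
&U_{t+1}\succeq0,\quad\gamma\ge0,
&&\varphi(w)\equiv\gamma+\Tr\big((U_{t+1}+W_t)A(w)\big)
\end{aligned}
\end{equation}
has a solution with $U_k,R_k\in S^t$, $W_k\in\R^{t\times t}$ and $W_0=0$. Each identity in $w$ amounts to $N+1$ linear equations. The next lemma is a form of Ramana's theorem \cite{Ram}. We include a proof by facial reduction, as in \cite{RTW}.

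\begin{lemma}\label{lem:ramana}
Let $\cS=\{w:A(w)\succeq0\}$ be nonempty. An affine function $\varphi$ is nonnegative on $\cS$ if and only if $\varphi\in\cR(A)$. In that case, $\varphi(w)=\gamma+\Tr(U_{t+1}A(w))$ for all $w\in\cS$.
\end{lemma}
\begin{proof}
Given $U_k\succeq0$, the block inequality holds for some $R_k$ exactly when $W_k=U_kC$ for some matrix $C$. Suppose that \eqref{eq:ramana} holds and $w\in\cS$. If $A(w)W_{k-1}=0$, then $\Tr(U_kA(w))=0$, so $A(w)U_k=0$ and $A(w)W_k=0$. By induction, $A(w)W_t=0$. This proves sufficiency and the last assertion.

Conversely, let $\varphi\ge0$ on $\cS$, and start from $U_0=0$. Suppose that we have chosen $U_1,\dots,U_k\succeq0$ and admissible $W_1,\dots,W_{k-1}$ satisfying the first $k$ identities, with $\operatorname{rank}U_k\ge k$. As above, the affine space $F=\{w:A(w)U_k=0\}$ contains $\cS$. The affine functions vanishing on $F$ are the linear combinations of the entries of $A(w)U_k$, that is, the functions $\Tr(U_kCA(w))$. Let the columns of $Q$ be an orthonormal basis of $\ker U_k$, and put $\hat A=Q^TAQ$. Then $\cS=\{w\in F:\hat A(w)\succeq0\}$.

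Suppose first that $\ker U_k=\{0\}$ or that $\hat A(w)\succ0$ for some $w\in F$. SDP duality gives $\gamma\ge0$ and $Y\succeq0$ with $\varphi=\gamma+\Tr(Y\hat A)$ on $F$. (If the kernel is trivial, $\varphi$ is constant on $F=\cS$, and terms involving $Y$ are read as zero.) Put $U_{t+1}=QYQ^T$, and choose $W_t=U_kC$ so that the last identity of \eqref{eq:ramana} holds. Setting $U_j=U_k$ and $W_{j-1}=-U_k$ for $k<j\le t$ completes a solution.

Otherwise, separating $\hat A(F)$ from the positive definite cone gives $0\ne Y\succeq0$ with $\Tr(Y\hat A)\le0$ on $F$. This affine function is constant on $F$ and nonnegative on $\cS$, so it vanishes on $F$. The matrix $U_{k+1}=U_k+QYQ^T$ has larger rank than $U_k$, and $\Tr(U_{k+1}A)$ vanishes on $F$. Hence identity number $k+1$ holds for some $W_k=U_kC$. Since the rank increases, the first case occurs for some $k\le t$.
\end{proof}

\begin{remark}\label{rem:pos}
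Let $E$ be nonempty and SDP representable. By Lemma \ref{lem:ramana}, the cone $\Pos(E)$ of affine functions that are nonnegative on $E$ is SDP representable. The closure of $E$ is $\{\xi:\varphi(\xi)\ge0\text{ for all }\varphi\in\Pos(E)\}$. This is an affine preimage of $\Pos(\Pos(E))$, so it is SDP representable as well.
\end{remark}

Our relaxation of $(P)$ is
\[
(M)\qquad
\begin{aligned}[t]
\inf_{L,\tau}\quad&\tau\\
\text{subject to}\quad&L\in\cL_{n,d},\\
&\big[(y,z)\mapsto\tau-L(h^0_y)\big]\in\cR(A^0),\\
&\big[(y,z)\mapsto-L(h^i_y)\big]\in\cR(A^i),\quad i=1,\dots,s .
\end{aligned}
\]
With the auxiliary variables of \eqref{eq:ramana}, this is an SDP. It has one block of order $\binom{n+d/2}{n}$ and, for each $i$, $t_i$ blocks of order $2t_i$, one block of order $t_i$ and one scalar inequality. It is written down directly from the coefficients of $(P)$, and its size is polynomial in their number (zero coefficients included). Collect all its constraints in one linear matrix inequality $\mathbb A\succeq0$, writing each equation as two inequalities, and define the SDP
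\[
(M^*)\qquad\sup\{\mu:\ \tau-\mu\in\cR(\mathbb A)\}.
\]
Here $\tau-\mu$ is viewed as an affine function of the variables of $(M)$.

\begin{theorem}{\bf (Exact relaxation and recovery without qualification)}\label{th:main}
Suppose that the representations of $f_0,\dots,f_s$ are SOS-supported. Then
\begin{equation}\label{eq:lift}
\{(x_L,\tau):(L,\tau)\text{ is feasible for }(M)\}
=\{(x,\tau):f_0(x)\le\tau,\ f_i(x)\le0,\ 1\le i\le s\}.
\end{equation}
Consequently:
\begin{itemize}
\item[{\rm(i)}] $\val(P)=\val(M)$ in $[-\infty,+\infty]$;
\item[{\rm(ii)}] $(P)$ has an optimal solution if and only if $(M)$ has one, and the optimal solutions of $(P)$ are exactly the points $x_L$ with $(L,\tau)$ optimal for $(M)$;
\item[{\rm(iii)}] if $\val(P)$ is finite, then $\val(M^*)=\val(P)$ and $(M^*)$ attains its value.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\sigma_i(L)=\sup_{y\in\Omega_i}L(h^i_y)$. By Lemma \ref{lem:ramana}, the constraints of $(M)$ are equivalent to
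\begin{equation}\label{eq:sigma}
L\in\cL_{n,d},\qquad\sigma_0(L)\le\tau,\qquad\sigma_i(L)\le0\quad(i=1,\dots,s).
\end{equation}
By \eqref{eq:jensen}, $f_i(x_L)\le\sigma_i(L)$, which gives one inclusion in \eqref{eq:lift}. The equality $\sigma_i(\delta_x)=f_i(x)$ gives the other. Statements (i) and (ii) follow. If the value is finite, then $(M)$ is feasible, and Lemma \ref{lem:ramana} shows that $\tau-\mu\in\cR(\mathbb A)$ exactly when $\mu\le\val(M)$. This proves (iii).
\end{proof}

We now return to the relaxation of \cite{CFGLW}. For compact index sets it reads
\[
(SDP)\qquad\sup\Big\{\mu:\ h^0_{y^0}+\sum_{i=1}^s\lambda_ih^i_{y^i}-\mu\in\Sigma_d,\ \ \lambda_i\ge0,\ y^i\in\Omega_i\Big\}.
\]
It becomes an SDP when the products $\lambda_iy^i$ are taken as variables \cite[Lemma 4.1]{CFGLW}. By a \emph{cube} we mean a set given by the $2n$ affine constraints $\pm(x_j-a_j)\le\varepsilon$, where $\varepsilon>0$.

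\begin{theorem}{\bf (The exact scope of the SOS relaxation)}\label{th:sos}
Let all index sets be compact.
\begin{itemize}
\item[{\rm(i)}] Suppose that $f_i(\bar x)<0$, $i=1,\dots,s$, for some $\bar x$. Then $\val(SDP)=\val(M)$, and $(SDP)$ attains this value if it is finite. If the representations are SOS-supported, then $\val(SDP)=\val(P)$.
\item[{\rm(ii)}] A representation of $f$ is SOS-supported if and only if $(SDP)$, or equivalently $(M)$, gives the minimum of $f$ over every cube.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The description \eqref{eq:sigma} is valid for arbitrary representations. Applying a feasible $L$ to the sum of squares in $(SDP)$ gives $\mu\le\tau$. Thus $\val(SDP)\le r:=\val(M)$. We have $r\le f_0(\bar x)$, so we may assume that $r$ is finite.

The functions $\sigma_i$ are finite and convex, and $\delta_{\bar x}$ is a Slater point. Lagrangian duality on the convex set $\cL_{n,d}$ gives $\lambda\ge0$ with $\sigma_0+\sum_i\lambda_i\sigma_i\ge r$ on $\cL_{n,d}$. Since $\prod_i\Omega_i$ is compact and convex, the minimax theorem gives $y^i\in\Omega_i$ with
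\[
L\Big(h^0_{y^0}+\sum_{i=1}^s\lambda_ih^i_{y^i}-r\Big)\ge0\qquad\text{for all }L\in\cL_{n,d}.
\]
By \eqref{eq:bipolar}, $\mu=r$ is feasible for $(SDP)$. The last assertion follows from Theorem \ref{th:main}.

(ii) SOS-support implies exactness by (i). Conversely, consider a cube with center $a$ and constraints $g_i\le0$. Every feasible point of $(SDP)$ gives a certified minorant $\ell=\mu-\sum_i\lambda_ig_i$ with $\ell(a)\ge\mu$. By exactness, the supremum of the certified minorants at $a$ is at least the minimum of $f$ over the cube. Since $\Omega$ is compact, $f$ is continuous, and this minimum tends to $f(a)$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}{\bf (Recognition)}
Nonnegativity of biquadratic forms is NP-hard to decide \cite{LNQY}. By Proposition \ref{prop:biq}, so is SOS-support of quartics, whereas SOS-convexity of a polynomial is an SDP feasibility problem. However, forming $(M)$ requires no certificate of SOS-support. For arbitrary data, $\val(M)\le\val(P)$. An optimal pair $(L,\tau)$ with $x_L$ feasible and $f_0(x_L)\le\tau$ therefore certifies that $x_L$ is optimal.
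\end{remark}

\begin{example}{\bf (Failure of both earlier relaxations)}
Minimize $x_2+(x_3-1)^2$ over $\R^3$ subject to
\[
f_1(x)=\sup_{\|y\|\le1}\{y_1x_1+y_2x_2-x_1\}\le0,\qquad
f_2(x)=\sup\Big\{yx_3:\begin{pmatrix}0&y\\y&1\end{pmatrix}\succeq0\Big\}\le0 .
\]
These data belong to the class of \cite{CFGLW}. Since $f_2\equiv0$, the feasible set is $\{x_1\ge0,\ x_2=0\}$, and the optimal value $0$ is attained at $(0,0,1)$.

The polynomial in $(SDP)$ is affine in $(x_1,x_2)$. It can be a sum of squares only if $\lambda_1(y_1-1)=0$ and $\lambda_1y_2=-1$, which is impossible for $\|y\|\le1$. Hence $\val(SDP)=-\infty$.

The dual program $(SDP^*)$ of \cite{CFGLW} is obtained from $(M)$ by imposing $U_k=W_k=0$ for $k\le t$ in \eqref{eq:ramana}. Its constraint for $f_1$ forces $L(x_2)=0$. Its constraint for $f_2$ requires $Z\succeq0$ with $Z_{22}\le0$ and $L(x_3)+2Z_{12}=0$, which forces $L(x_3)=0$. Its value is therefore $1$, attained at $\delta_0$.

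In contrast, $\val(M)=0$. For $L=\delta_{(0,0,1)}$, the constraint for $f_2$ is met by $U_1=U_2=e_1e_1^T$, $W_1=0$, $W_2=-e_1e_2^T$, $U_3=0$ and $\gamma=0$.
\end{example}

\section{Optimality of SOS-support}

Theorem \ref{th:sos} concerns particular relaxations. We now allow SDPs of arbitrary size with arbitrary real coefficients. Part (a) of the next lemma is Scheiderer's obstruction \cite{Sch}, which we prove by a cone factorization as in \cite{GPT,Faw}. Tangent remainders are usually not homogeneous, and so we also need part (b). It says that $\Sigma_d$ is the largest translation-invariant SDP representable set of nonnegative polynomials in $\R_d[x]$.

\begin{lemma}\label{lem:rigid}
Let $O$ be an open ball in $\R^n$ or all of $\R^n$. Let $\cQ\subset\R_d[x]$ be an SDP representable set of polynomials that are nonnegative on $O$. Suppose that $q(\cdot-a)\in\cQ$ for every $a\in O$. Then $q$ is a sum of squares if either {\rm(a)} $q$ is a form, or {\rm(b)} $O=\R^n$.
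\end{lemma}
\begin{proof}
We may assume $q\ne0$. Write $\cQ=\pi(\cS)$ with $\pi$ affine and $\cS=\{w:A(w)\succeq0\}$. For $x\in O$, the affine function $w\mapsto\pi(w)(x)$ is nonnegative on $\cS$. Apply Lemma \ref{lem:ramana}, and append a diagonal entry $1$ to $A$ to absorb the constant $\gamma$. We obtain a square matrix $\Phi(x)$ with
\[
\pi(w)(x)=\Tr\big(\Phi(x)^T\Phi(x)A(w)\big)\qquad\text{for all }w\in\cS.
\]
For $a\in O$, choose $w\in\cS$ with $\pi(w)=q(\cdot-a)$, and a square matrix $\Psi(a)$ with $\Psi(a)\Psi(a)^T=A(w)$. Both choices can be made semi-algebraically. Then
\begin{equation}\label{eq:factor}
q(x-a)=\|\Phi(x)\Psi(a)\|^2\qquad(x,a\in O).
\end{equation}

It suffices to find real matrix polynomials $\Gamma_j(v)$, indexed by the integers $j\ge-J$, such that
\begin{equation}\label{eq:laurent}
q(v)=\Big\|\sum_{j\ge-J}\rho^j\Gamma_j(v)\Big\|^2
\end{equation}
for each $v$ and all sufficiently small $\rho>0$, with a convergent series. Indeed, let $j_0$ be the least index with $\Gamma_{j_0}\not\equiv0$. Letting $\rho\to0$ at a point where $q(v)\ne0$ and $\Gamma_{j_0}(v)\ne0$ shows that $j_0=0$. Letting $\rho\to0$ at an arbitrary $v$ then gives $q=\|\Gamma_0\|^2$.

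(a) The form $q$ is nonnegative near $0$, so it has even degree $2k$. Choose $a\in O$ at which $\Phi$ is analytic. Expanding $\rho^{-k}\Phi(a+\rho v)\Psi(a)$ gives \eqref{eq:laurent}.

(b) Let $\psi(\xi,\varepsilon)$ run through the entries of $\Phi(\xi/\varepsilon)$ and $\Psi(\xi/\varepsilon)$, for $\xi\in\R^n$ and $\varepsilon>0$. We claim that there are $\xi_0\in\R^n$ and positive integers $r,N$ such that each $\rho^N\psi(\xi,\rho^r)$ agrees, for $\rho>0$ and $(\xi,\rho)$ near $(\xi_0,0)$, with a function that is analytic at $(\xi_0,0)$.

This is the Puiseux theorem with parameters, and we recall the proof. Each $\psi$ satisfies an equation $Q_\psi(\xi,\varepsilon,\psi)=0$, where $Q_\psi$ is a squarefree polynomial of positive degree in its last variable. Let $\Delta(\xi,\varepsilon)\not\equiv0$ be the product of the leading coefficients and discriminants of the $Q_\psi$ in that variable, and of a polynomial outside whose zero set all the $\psi$ are continuous. Write $\Delta=\varepsilon^l\Delta_1$ with $\Delta_1(\cdot,0)\not\equiv0$. Choose a real $\xi_0$ with $\Delta_1(\xi_0,0)\ne0$, and a complex polydisc about $(\xi_0,0)$ on whose closure $\Delta_1$ has no zero.

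The part $\varepsilon\ne0$ of this polydisc has fundamental group $\mathbb Z$, and over it the roots of each $Q_\psi$ form a finite unramified covering. After a substitution $\varepsilon=\rho^r$, all roots therefore become single-valued holomorphic functions. Each leading coefficient is a power of $\varepsilon$ times a function bounded away from zero. So, for some $N$, the roots multiplied by $\rho^N$ are bounded, and they extend holomorphically across $\rho=0$. On the connected set of real points with $\rho>0$, the continuous function $\psi(\xi,\rho^r)$ coincides with one of the distinct roots. This proves the claim. The extensions have real Taylor coefficients, since they are real on that set.

Let $\widetilde\Phi(\xi,\rho)$ and $\widetilde\Psi(\xi,\rho)$ be the resulting analytic matrices. In \eqref{eq:factor}, take $a=\xi_0/\rho^r$ and $x=a+v$. Then
\[
q(v)=\big\|\rho^{-2N}\,\widetilde\Phi(\xi_0+\rho^rv,\rho)\,\widetilde\Psi(\xi_0,\rho)\big\|^2 .
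\]
In the Taylor expansion, every factor $v_i$ comes with a factor $\rho^r$. The coefficient of each power of $\rho$ is therefore a polynomial in $v$, and \eqref{eq:laurent} follows.
\end{proof}

One might try to strengthen $(SDP)$ by using a larger cone than $\Sigma_d$, for instance by allowing a fixed multiplier $(1+\|x\|^2)^N$. For translation-invariant classes of polynomials, this gains nothing.

\begin{theorem}{\bf (No other cone of certificates does better)}\label{th:cone}
Let $p\in\R_d[x]$, and let $\cQ\subset\R_d[x]$ be an SDP representable set of nonnegative polynomials. Suppose that $(SDP)$, with $\cQ$ in place of $\Sigma_d$, gives the minimum of every translate of $p$ over every cube. Then $p\in\cT_{n,d}$.
\end{theorem}
\begin{proof}
Fix $a,b\in\R^n$, and put $\tilde p=p(\cdot+b-a)$. As in the proof of Theorem \ref{th:sos}(ii), there are affine functions $\ell_k$ with $\tilde p-\ell_k\in\cQ$ and $\ell_k(a)\to\tilde p(a)$. Evaluating $\ell_k\le\tilde p$ at the points $a\pm e_j$ shows that their gradients are bounded. Any limit point is an affine minorant of $\tilde p$ that touches it at $a$, and so is its tangent there. Thus $D_p(b;\cdot-a)$ lies in the closure of $\cQ$. This closure consists of nonnegative polynomials and is SDP representable by Remark \ref{rem:pos}. As $a$ is arbitrary, Lemma \ref{lem:rigid}(b) shows that $D_p(b;\cdot)$ is a sum of squares for each $b$.
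\end{proof}

Next we drop every restriction on the form of the SDP. To a representation \eqref{eq:rep} we associate the set
\[
E(h,\Omega)=\Big\{(x,u):\ \sup_{y\in\Omega}\{h_y(x)-u(y)\}\le0\Big\},
\]
where $u$ runs through the $(m+1)$-dimensional space of affine functions of $y$. This set is defined by one constraint of the type allowed in $(P)$, and the new variables $u$ enter linearly.

\begin{theorem}{\bf (Dichotomy for translation-invariant families)}\label{th:dich}
Suppose that every $h_y$, $y\in\Omega$, is convex, and that
\[
\cK=\{\lambda h_y+\ell:\ \lambda\ge0,\ y\in\Omega,\ \ell\text{ affine}\}
\]
is invariant under translations. Then $E(h,\Omega)$ is SDP representable if and only if $h_y\in\cT_{n,d}$ for all $y\in\Omega$.
\end{theorem}
\begin{proof}
Terms that are linear in $u$ do not change tangent remainders. Sufficiency thus follows from Example \ref{ex:rep}(1) and \eqref{eq:lift}.

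Conversely, let $E=E(h,\Omega)$ be SDP representable. For $x\in\R^n$, let $u_x$ be the affine function $y\mapsto h_y(x)$, so that $(x,u_x)\in E$. The set
\begin{equation}\label{eq:Q}
\cQ=\{x\mapsto\varphi(x,u_x):\ \varphi\in\Pos(E)\}\subset\R_d[x]
\end{equation}
is a linear image of $\Pos(E)$. It is therefore SDP representable, and it consists of nonnegative polynomials. It contains every nonnegative polynomial $\lambda h_y+\ell$ in $\cK$, because $\varphi(x,u)=\lambda u(y)+\ell(x)$ is then nonnegative on $E$. For $y\in\Omega$ and $b\in\R^n$, all translates of $D_{h_y}(b;\cdot)$ are nonnegative members of $\cK$. By Lemma \ref{lem:rigid}(b), $D_{h_y}(b;\cdot)$ is a sum of squares.
\end{proof}

Up to an affine term, every convex quartic belongs to such a family. Let $p\in\R_4[x]$ be convex. Since $D_p(a;x)$ has degree at most two in $a$, there is a unique polynomial map $G_p:\R^n\to S^{n+1}$ with
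\begin{equation}\label{eq:G}
\binom1a^{T}G_p(x)\binom1a=D_p(a;x).
\end{equation}
Consider the family
\begin{equation}\label{eq:family}
h_Y(x)=\Tr(YG_p(x)),\qquad\Omega=\{Y\in S^{n+1}:Y\succeq0,\ \Tr Y=1\}.
\end{equation}
In affine coordinates on the hyperplane $\Tr Y=1$, the compact set $\Omega$ is given by a strictly feasible linear matrix inequality. The affine functions on this hyperplane are the functions $Y\mapsto\Tr(TY)$ with $T\in S^{n+1}$, so
\[
E(h,\Omega)=\{(x,T):G_p(x)\preceq T\}.
\]

\begin{theorem}{\bf (The largest admissible cone of quartics)}\label{th:quartic}
\begin{itemize}
\item[{\rm(i)}] Let $p\in\R_4[x]$ be convex. All members of \eqref{eq:family} are convex, and $\{(x,T):G_p(x)\preceq T\}$ is SDP representable if and only if $p\in\cT_{n,4}$.
\item[{\rm(ii)}] Let $C\subset\R_4[x]$ be a closed, convex, translation-invariant cone of convex polynomials that contains the affine functions. Then $C\subset\cT_{n,4}$ if and only if $E(h,\Omega)$ is SDP representable for every representation with $\Omega$ compact and $h_y\in C$ for all $y\in\Omega$.
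\end{itemize}
\end{theorem}
\begin{proof}
Every $Y\succeq0$ is a limit of nonnegative combinations of matrices $\binom1a\binom1a^T$. By \eqref{eq:G}, each $h_Y$ therefore lies in the closed convex cone generated by the translates of $p$ and the affine functions. In particular, $h_Y$ is convex, it lies in $\cT_{n,4}$ if $p$ does, and it lies in $C$ if $p$ does.

For $c\in\R^n$, let $R$ be the invertible matrix with $R\binom1a=\binom1{a+c}$ for all $a$. The difference $D_p(a;x+c)-D_p(a+c;x)$ is affine in $x$. Hence so are the entries of $G_p(x+c)-R^TG_p(x)R$. Up to an affine function, $h_Y(x+c)$ thus equals $\Tr(RYR^TG_p(x))$, which is a positive multiple of a member of the family. So Theorem \ref{th:dich} applies. Since $D_p(0;\cdot)$ is a member and differs from $p$ by an affine function, (i) follows.

In (ii), the forward implication follows from Theorem \ref{th:main}. For the reverse implication, apply (i) to each $p\in C$.
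\end{proof}

\begin{corollary}{\bf (Convexity is not sufficient)}\label{cor:compact}
Let $p$ be the quartic form of Lemma {\rm\ref{lem:known}(c)}. Then
\[
E_1=\{(x,T)\in\R^{272}\times S^{273}:\ G_p(x)\preceq T\preceq I\}
\]
is compact and convex, contains a point at which both inequalities are strict, and is not SDP representable.
\end{corollary}
\begin{proof}
Convexity follows from Theorem \ref{th:quartic}(i). The upper left entry of $G_p(x)$ is $p(x)$, so $p(x)\le1$ on $E_1$. This bounds $x$, and hence $T$. Since $G_p(0)=0$, both inequalities are strict at $(0,I/2)$, and $G_p\preceq I$ on some open ball $O$ about $0$.

Suppose that $E_1$ is SDP representable. Then
\[
\cQ_1=\{x\mapsto\varphi(x,G_p(x)):\ \varphi\in\Pos(E_1)\}
\]
is an SDP representable set of polynomials that are nonnegative on $O$. It contains the set \eqref{eq:Q} of the family \eqref{eq:family}, and hence all translates of $p$. Lemma \ref{lem:rigid}(a) makes $p$ a sum of squares, a contradiction.
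\end{proof}

\begin{remark}
The constraints $\lambda_{\max}(G_p(x)-T)\le0$ and $\lambda_{\max}(T-I)\le0$ satisfy all assumptions of \cite[Theorems 4.1 and 4.2]{CFGLW}, except that the polynomials are convex instead of SOS-convex. No SDP representable set of pairs $(c,\mu)$ yields $\min_{\xi\in E_1}\langle c,\xi\rangle$ as the supremum of $\mu$ for every $c$, because Remark \ref{rem:pos} would then make $E_1$ SDP representable. The same example shows that matrix concavity can replace neither matrix SOS-concavity in \cite[Theorem 2.2]{Nie} nor strict matrix concavity in \cite[Corollary 3.3]{Nie}. All the obstructions in this section concern families of polynomials. They make no assertion about the epigraph of a single convex polynomial.
\end{remark}

\section{Applications to robust optimization}

Consider the robust program
\[
(RP)\qquad\inf_x\Big\{\sup_{u\in\cU_0}g_0(x,u):\ g_i(x,u)\le0\ \text{ for all }u\in\cU_i,\ i=1,\dots,s\Big\}.
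\]
Here the sets $\cU_i\subset\R^m$ are nonempty and SDP representable. Each $g_i$ is a polynomial of degree at most $d$ in $x$ and at most $e$ in $u$, where $e\ge2$ is even. The model of \cite[Section 5]{CFGLW} has compact uncertainty sets and is affine in $u$.

To handle nonlinear dependence, we apply the moment construction to $u$ as well. For $\Lambda\in\cL_{m,e}$, put $u_\Lambda=(\Lambda(u_1),\dots,\Lambda(u_m))$, and define
\begin{equation}\label{eq:robust}
\Omega_i=\{\Lambda\in\cL_{m,e}:u_\Lambda\in\cU_i\},\qquad h^i_\Lambda(x)=\Lambda(g_i(x,\cdot)).
\end{equation}
These are data of the form \eqref{eq:rep}. The sets $\Omega_i$ are unbounded, and the polynomials $h^i_\Lambda$ may be nonconvex.

\begin{theorem}{\bf (Exact SDP under polynomial uncertainty)}
Suppose that, for $i=0,\dots,s$,
\begin{itemize}
\item[{\rm(a)}] $g_i(\cdot,u)\in\cT_{n,d}$ for every $u\in\cU_i$;
\item[{\rm(b)}] $-g_i(x,\cdot)\in\cT_{m,e}$ for every feasible point $x$ of $(RP)$.
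\end{itemize}
Then conclusions {\rm(i)--(iii)} of Theorem {\rm\ref{th:main}} hold for $(RP)$ and the programs $(M)$ and $(M^*)$ built from \eqref{eq:robust}.
\end{theorem}
\begin{proof}
Write $\tau_0=\tau$ and $\tau_i=0$ for $i\ge1$. Let $(L,\tau)$ be feasible for $(M)$, and let $u\in\cU_i$. Since $\delta_u\in\Omega_i$, assumption (a), Proposition \ref{prop:char} and \eqref{eq:sigma} give
\[
g_i(x_L,u)\le L(g_i(\cdot,u))=L(h^i_{\delta_u})\le\tau_i .
\]
So $x_L$ is feasible for $(RP)$, with objective value at most $\tau$. Conversely, let $x$ be feasible with objective value at most $\tau$. For $\Lambda\in\Omega_i$, assumption (b) gives
\[
h^i_\Lambda(x)=\Lambda(g_i(x,\cdot))\le g_i(x,u_\Lambda)\le\tau_i .
\]
So $(\delta_x,\tau)$ is feasible for $(M)$. This is the analogue of \eqref{eq:lift}, and the conclusions follow as in Theorem \ref{th:main}.
\end{proof}

Assumption (b) holds automatically when the $g_i$ are affine in $u$. The theorem therefore covers the restricted spectrahedral uncertainty of \cite{CFGLW} with no strict feasibility assumption. It also covers constraints such as
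\[
(1-u_1^4-u_2^4)x_1^4+u_1x_1+u_2x_2\le1\qquad\text{for all }\|u\|\le1 .
\]

\end{document}
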